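\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{What a rounded price reveals about volatility:\\ a sharp threshold at roughness one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a vector of continuous prices observed on a fixed tick grid over a fixed time interval. Suppose that its spot covariance is nondegenerate and is either H\"older continuous of order larger than $1/4$ or an It\^o semimartingale. We prove that the law of the whole rounded path is absolutely continuous with respect to that of a rounded Brownian motion with any prescribed covariance. The dependence between prices and volatility is arbitrary. Hence variances, correlations and volatility jumps cannot be consistently inferred at any sampling frequency. The exponent $1/4$ is sharp. For fractional volatility with leverage and Hurst exponent $H$, the rounded price is equivalent in law to a rounded Brownian motion if $H>1/4$, and singular to it if $H\le 1/4$. For $H<1/4$ we show that the minimax rate for estimating $H$ from $n$ rounded prices is exactly $n^{H-1/4}$. It is attained by an estimator that counts price reversals.
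\end{abstract}

\section{Introduction}

``Financial prices are often discretized'' (Li and Mykland (2015)). The tick size is set by the exchange and does not shrink when the price is sampled more often. La Spada and Lillo (2011) analyzed such a fixed round-off for stationary Gaussian long memory sequences. They found that the Hurst exponent survives discretization, although its usual estimators become badly biased. They ended by asking about the setting that matters for microstructure: a non-stationary price in continuous time, with persistent stochastic volatility, that is both rounded and sampled. This paper determines when the volatility of such a price leaves a detectable trace in the data, and how well its Hurst exponent can then be estimated.

Most of the theory of rounded diffusions lets the tick tend to zero, so that integrated volatility remains estimable (Delattre and Jacod (1997), Rosenbaum (2009), Li and Mykland (2015)). With a fixed tick, the realized variance and its two-scale version diverge, and after rescaling they converge to sums of local times (Jacod (1996), Li and Mykland (2007)). It is well understood that pure rounding obstructs the estimation of the level of volatility; see A\"it-Sahalia and Jacod (2014), Chapter 7. But the rounded path also records the uncountable set of times at which the price touches the grid, and a varying volatility distorts this set at every scale. Limit theorems for particular statistics do not say how much can be read from these distortions. The closest general result known to us is due to Neretin (1996). He showed that a family of random Cantor sets, of the kind formed by Brownian zeros, is quasi-invariant under smooth deterministic changes of time. A volatility process is neither smooth nor independent of the price.

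The Hurst exponent $H$ of volatility has a literature of its own. Comte and Renault (1998) proposed long memory models with $H>1/2$, while Gatheral, Jaisson and Rosenbaum (2018) argued that $H$ is about $0.1$. For exactly observed prices without leverage, Chong {\it et al.} (2024a) proved that the minimax rate for $H$ is $n^{-1/(4H+2)}$. Chong {\it et al.} (2024b) obtained estimators that allow for leverage. In those works $H$ is estimable because spot volatility is.

We prove three results. The first is free of any parametric model. If the spot covariance of a vector of prices is nondegenerate and has regularity above $1/4$, every almost sure property of a rounded Brownian motion is also an almost sure property of the rounded prices (Theorem~\ref{thm:ac}). This covers the standard semimartingale volatility models, with leverage and volatility jumps, as well as long memory models. The second result shows that $1/4$ is the true boundary: for fractional volatility with leverage, $H$ is identified by the rounded path exactly when $H\le1/4$ (Theorem~\ref{thm:dich}). The third gives the minimax rate $n^{H-1/4}$ below the boundary (Theorem~\ref{thm:rate}). In the empirically relevant range, therefore, rounding hides the level of volatility but leaves its roughness estimable.

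The impossibility results all come from one construction. We steer a price with one volatility, by a drift of small energy, so that it stays in the same tick as a price with another volatility. Coupling through a change of drift is a known device (see, e.g., Arnaudon, Thalmaier and Wang (2006)). Our change of the space variable is in the spirit of Zvonkin (1974), and it smooths volatility at a scale set by the distance to the grid, as in Whitney's extension theorem. The positive results build on the approximation of local time by level crossings (Jacod (1998)). Alternations of quotes were used for another purpose by Large (2011).

Section~\ref{sec:model} introduces the processes. Section~\ref{sec:disc} treats the law of the discretized price, and Section~\ref{sec:est} the Hurst exponent. Section~\ref{sec:concl} discusses the scope of the results. The proofs are in the two appendices.

\section{Price and volatility processes}\label{sec:model}

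We work on the time interval $[0,1]$, with a filtration $(\F_t)$ satisfying the usual conditions. The tick size $\delta>0$ is fixed.

\begin{definition}\label{def:price}
A price process is an $\mathbb{R}^d$-valued process
\[
X_t=x_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s ,
\]
where $W$ is a $d$-dimensional Brownian motion, $b$ and $\sigma$ are progressively measurable, and $\int_0^1|b_s|^2ds<\infty$ a.s. The spot covariance $c=\sigma\sigma^\top$ is c\`adl\`ag, and the infimum over $[0,1]$ of its smallest eigenvalue is a.s.\ positive. The point $x_0$ is deterministic and has at most one coordinate in $\delta\Z$.
\end{definition}

The discretized process is $Y_t=\delta\lfloor X_t/\delta\rfloor$, taken coordinatewise. Its law is the law of the entire path $(Y_t)_{t\in[0,1]}$ on the product $\sigma$-field. For a positive definite matrix $\Sigma$, we denote by $Q_\Sigma$ this law when $X$ is a Brownian motion with covariance $\Sigma$ started at $x_0$.

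The function
\[
D(x)=(\delta/\pi)^2\sin^2(\pi x/\delta)
\]
lies between $(4/\pi^2)\dist(x,\delta\Z)^2$ and $\dist(x,\delta\Z)^2$. It is the order of the time that a unit volatility price needs to reach the grid from $x$. For a c\`adl\`ag process $r$, extended by $r_s=r_0$ for $s<0$, let
\[
\omega^r_t(\tau)=\sup_{t-\tau\le s\le t}|r_t-r_s| .
\]

\begin{definition}
The roughness of $r$ along the price process $X$ is
\[
\mathcal{R}_t(r,X)=\sum_{i=1}^d\int_0^t\ \sup_{\tau>D(X^i_s)}\frac{\omega^r_s(\tau)^2}{\tau}\,ds .
\]
\end{definition}

The oscillations of $r$ count heavily only when a price is close to the grid. Since $\omega^r_s$ is nondecreasing, multiplying $D$ by a constant does not affect the finiteness of $\mathcal R_1$.

Our main example is the following. Up to a deterministic factor, its volatility is that of Bayer, Friz and Gatheral (2016).

\begin{definition}\label{def:frac}
Let $B$ and $W'$ be independent real Brownian motions, and let $(\F_t)$ be their filtration. The fractional model with parameters $H\in(0,1)$, $\eta\ge0$, $\rho\in(-1,1)$ and $\sigma_0>0$ is
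\[
X_t=\int_0^t\sigma_s\,dW_s,\qquad \sigma_t=\sigma_0\exp\Big(\eta\int_0^t(t-s)^{H-1/2}dB_s\Big),\qquad W=\rho B+\bar\rho\, W',
\]
where $\bar\rho=\sqrt{1-\rho^2}$. We say that it has leverage if $\eta\rho\neq0$.
\end{definition}

Taking $X_0=0$ amounts to starting the observation at a price change. It excludes the event that $Y$ never moves, on which nothing can be estimated.

\section{The discretized process}\label{sec:disc}

\subsection{Absolute continuity}

\begin{theorem}\label{thm:ac}
Let $X$ be a price process such that $\mathcal R_1(c,X)<\infty$ a.s. Then, for every positive definite $\Sigma$, the law of $Y$ is absolutely continuous with respect to $Q_\Sigma$.
\end{theorem}

The hypothesis is easy to check.

\begin{proposition}\label{prop:suff}
Let $X$ be a price process, $r$ an adapted c\`adl\`ag process, and $\alpha>1/4$. Each of the following conditions implies $\mathcal R_1(r,X)<\infty$ a.s.
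\begin{itemize}
\item[(a)] The paths of $r$ are a.s.\ $\alpha$-H\"older continuous.
\item[(b)] For every $\varepsilon>0$, with probability at least $1-\varepsilon$, $r$ coincides on $[0,1]$ with an adapted c\`adl\`ag process $r'$ that satisfies, for some constant $K$ and all $s\le t$,
\[
\E\Big[\sup_{s\le u\le t}|r'_u-r'_s|^2\,\Big|\,\F_s\Big]\le K(t-s)^{2\alpha}.
\]
\end{itemize}
\end{proposition}

Condition (b) holds with $\alpha=1/2$ for It\^o semimartingales under the usual local boundedness assumptions, jumps included (Jacod and Protter (2012), Sections 2.1 and 4.4). Convergence in probability is preserved by an absolutely continuous change of measure, so Theorem~\ref{thm:ac} has the following consequence.

\begin{corollary}\label{cor:noest}
Suppose that a sequence of statistics of $Y$ converges in probability to a constant under $Q_\Sigma$, for one $\Sigma$. Then it converges in probability to the same constant for every price process started at $x_0$ that satisfies the hypothesis of Theorem~\ref{thm:ac}.
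\end{corollary}

In particular, no estimator of a variance or of a correlation is consistent at two Brownian models where its target differs. A test of constant volatility whose size tends to zero also has power tending to zero against all these price processes.

\subsection{Steering one price into the ticks of another}

The next statement is the main tool. We take $\delta=1$.

\begin{proposition}\label{prop:steer}
Let $X$ be a real continuous semimartingale with $X_0=x_0$ and drift $b_t\,dt$. Let $N$ be a continuous local martingale with $N_0=0$, $r$ an adapted c\`adl\`ag process, $\varrho\ge0$ a progressive process and $T\le1$ a stopping time. Suppose that, for a constant $M\ge1$, on $[0,T)$
\[
M^{-1}\le r\le M,\qquad d\langle X\rangle\le M\,dt,\qquad d\Big\langle N-\int r\,dX\Big\rangle\le\varrho^2dt,\qquad \varrho\le M .
\]
Let $\lambda:[0,1]\to(0,2]$ be $1$-Lipschitz and put $\tau_t=D(X_t)+\lambda_t$. Suppose that
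\[
\mathcal C=\E\int_0^T\Big(\frac{\omega^r_t(\tau_t)^2+\varrho_t^2}{\tau_t}+(r_t-1)^2+b_t^2\Big)dt<\infty .
\]
Then there is a progressive process $v$, vanishing after $T$, such that $\widetilde X=x_0+N+\int v\,dt$ has the following properties.
\begin{itemize}
\item[(i)] If $t\le T$ and $\lfloor\widetilde X_t\rfloor\ne\lfloor X_t\rfloor$, then $D(X_t)\le\lambda_t$ and $D(\widetilde X_t)\le\lambda_t$.
\item[(ii)] $\E\int_0^1v_t^2dt\le C\,\mathcal C$, where $C$ depends only on $M$ and $x_0$.
\end{itemize}
\end{proposition}

Here $r$ is the ratio of the two volatilities. If $r$ is $\alpha$-H\"older, the first term of $\mathcal C$ behaves like $\int\dist(X_t,\Z)^{4\alpha-2}dt$, which is finite when $\alpha>1/4$. The tolerance $\lambda$ will be small at all times in the proof of Theorem~\ref{thm:ac}, and small only near the sampling times in the proof of the minimax lower bound.

\section{Estimation of the Hurst exponent}\label{sec:est}

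In this section $X$ follows the fractional model, and $Q$ is the law of a rounded standard Brownian motion started at $0$.

\subsection{Identifiability}

\begin{theorem}\label{thm:dich}
Consider a fractional model with leverage.
\begin{itemize}
\item[(i)] If $H>1/4$, the law of $Y$ is equivalent to $Q$.
\item[(ii)] If $H\le1/4$, the law of $Y$ is singular to $Q$. It is also singular to the law of $Y$ in every fractional model with leverage and a different Hurst exponent.
\end{itemize}
\end{theorem}

Thus no two exponents in $(1/4,1)$ can be told apart with certainty, even from the continuous record. Part (ii), with $H=1/4$, shows that Proposition~\ref{prop:suff}(a) and the conclusion of Theorem~\ref{thm:ac} fail for every H\"older exponent below $1/4$.

\subsection{Counting price reversals}

Let $f(a,b)=\min(a^+,b^-)-\min(a^-,b^+)$. For $h$ a negative power of two, define
\[
T_h=\frac{\sqrt h}{\delta}\sum_{k=0}^{1/h-1}f\big(Y_{(k+1/2)h}-Y_{kh},\;Y_{(k+1)h}-Y_{(k+1/2)h}\big).
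\]
Apart from the factor $\sqrt h$, this is the number of up-down reversals minus the number of down-up reversals, counted in ticks. Let $L^x$ be the local time of $X$ at level $x$, and put
\[
\Lambda=\sum_{x\in\delta\Z}\int_0^1\sigma_t^{-1}\,dL^x_t .
\]
Since $X_0=0$, we have $0<\Lambda<\infty$ a.s.

\begin{proposition}\label{prop:exp}
Let $H\le1/4$. There is a $C^\infty$ function $F$, depending only on $(H,\rho)$, with
\[
F(0)=0,\qquad F'(0)=\frac{\rho}{\pi}\,\frac{1-2^{-H-1/2}}{(H+1/2)(H+3/2)},
\]
such that
\begin{equation}\label{eq:exp}
T_h=F(\eta h^H)\,\Lambda+h^{1/4}\sum_{x\in\delta\Z}R^x_h .
\end{equation}
The variable $R_h^x$ vanishes if $X$ does not visit $x$, and $\E(R^x_h)^2\le C$. The constant $C$ and the derivatives of $F$ are bounded locally uniformly in the parameters. If $H=1/4$ or $\eta=0$, then $R^x_h\to0$ weakly in $L^2$ as $h\to0$.
\end{proposition}

\subsection{The estimator and its optimality}

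We observe $Y_{k/n}$ for $k=0,\dots,n$, where $n$ is a power of two. The parameter $(H,\eta,\rho,\sigma_0)$ lies in a compact set
\[
\Theta\subset(0,1/4)\times(0,\infty)\times\{0<|\rho|<1\}\times(0,\infty).
\]
By (\ref{eq:exp}), $T_{2h}/T_h$ tends to $2^H$, with a bias of order at most $h^H$ that can exceed the noise. We remove it by Richardson extrapolation, iterating the correction as Chong {\it et al.} (2024a) do for their estimator.

Fix an integer $J\ge2$ such that $(J+1)H\ge1/4$ on $\Theta$, and let $h=2/n$. Write
\[
\Pi_z(s)=\prod_{j=2}^J(s-z^j)=\sum_{i=0}^{J-1}\pi_i(z)s^i,\qquad
A_l(z)=\sum_{i=0}^{J-1}\pi_i(z)\,T_{2^{i+l}h}\quad(l=0,1).
\]
Define
\[
z_0=\frac{T_{2h}}{T_h},\qquad z_{k+1}=\frac{A_1(z_k)}{A_0(z_k)},\qquad \widehat H_n=\log_2z_J .
\]
Each ratio is projected onto $[1,2]$, and is set to $1$ if its denominator vanishes. The estimator does not use $\eta$, $\rho$, $\sigma_0$ or $F$.

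\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(i)] The variables $n^{1/4-H}(\widehat H_n-H)$ are bounded in probability, uniformly over $\Theta$.
\item[(ii)] If $\Theta$ has nonempty interior, there is $a>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde H_n}\ \sup_{\Theta}\ \PP\big(n^{1/4-H}|\widetilde H_n-H|\ge a\big)\ge\frac38 ,
\]
where the infimum is over all estimators based on $(Y_{k/n})_{k\le n}$.
\end{itemize}
\end{theorem}

For $H=0.1$ the rate is $n^{-0.15}$, against roughly $n^{-0.42}$ in the unrounded model of Chong {\it et al.} (2024a).

\section{Discussion and concluding remarks}\label{sec:concl}

\subsection{Relation to the measurement error literature}

Additive noise slows the estimation of volatility but does not prevent it. The same is true of rounding preceded by enough random noise (Li and Mykland (2007)). Theorem~\ref{thm:ac} shows that pure rounding behaves differently: it removes every almost sure distinction within a very large class of models. This is consistent with La Spada and Lillo (2011), where information accumulates over a growing time span. Here the span is fixed and only the sampling frequency grows.

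Those authors also consider the sign of the process. Theorems~\ref{thm:dich} and~\ref{thm:rate} remain true if only $\one\{X_t\ge0\}$ is observed. The negative statements carry over because this indicator is a function of $Y_t$. The positive ones carry over because Proposition~\ref{prop:exp} is proved one level at a time.

\subsection{Concluding remarks}

On a fixed tick grid and a fixed horizon, volatility of regularity above $1/4$ cannot be detected with certainty. Rougher volatility with leverage can be, and its Hurst exponent has minimax rate $n^{H-1/4}$.

These statements are asymptotic, and we report no simulations. They do not say that the data carry no information on smooth volatility, only that more frequent sampling cannot make that information conclusive. We have not treated a tick that shrinks with $n$, jumps in the price, or the limit distribution of $\widehat H_n$. For $H\le1/4$ we make no claim about models without leverage.

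\appendix

\section{Proofs for Section~\ref{sec:disc}}

By rescaling we take $\delta=1$ in both appendices. Then $\sqrt D$ is $1$-Lipschitz, $|D'|\le2\sqrt D$ and $|D''|\le2$. We write $\Ent(\mu|\nu)$ for relative entropy and use two standard facts. First, let $\beta$ be an $(\F_t)$-Brownian motion and let $v$ be progressive. Then
\begin{equation}\label{eq:follmer}
\Ent\Big(\text{law of }\beta+\int v\,dt\ \Big|\ \text{law of }\beta\Big)\le\frac12\,\E\int_0^1|v_t|^2dt .
\end{equation}
This is F\"ollmer's bound; see Lehec (2013), Proposition 1. Second, for every event $E$,
\begin{equation}\label{eq:entropy}
\mu(E)\le\frac{\Ent(\mu|\nu)+\log2}{\log(1/\nu(E))}.
\end{equation}

Fix a smooth probability density $\varphi$ supported in $(0,1)$, and set
\[
r^{[\tau]}_t=\frac1\tau\int\varphi\Big(\frac{t-s}\tau\Big)r_s\,ds .
\]
This process is adapted and is smooth in $(t,\tau)$. The derivatives of the kernel have integral zero, so
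\begin{equation}\label{eq:moll}
|r_t^{[\tau]}-r_t|\le\omega^r_t(\tau),\qquad
|\partial_t^i\partial_\tau^j r_t^{[\tau]}|\le C\,\omega^r_t(\tau)\,\tau^{-i-j}\quad(1\le i+j\le2).
\end{equation}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:suff}}]
Consider one coordinate, still called $X$. We may assume $\alpha\le1/2$. The local time of $X$ is a.s.\ bounded with compact support in the space variable, and $d\langle X\rangle/dt$ is bounded below. By the occupation formula there is an a.s.\ finite $K'$ such that
\begin{equation}\label{eq:occ}
\int_0^1g(X_t)\,dt\le K'\int_0^1g(x)\,dx\qquad\text{for every $1$-periodic Borel }g\ge0 .
\end{equation}
Under (a), the integrand of $\mathcal R$ is at most a random constant times $D(X_t)^{2\alpha-1}$. This is integrable by (\ref{eq:occ}), because $4\alpha-2>-1$.

Under (b), we may assume $r=r'$. Since $r$ has bounded paths, it suffices to prove that
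\begin{equation}\label{eq:dyad}
\sum_{u=2^{-j}\le1}u^{-1}\int_0^1\omega_t^r(u)^2\,\one\{D(X_t)\le u\}\,dt<\infty\quad\text{a.s.}
\end{equation}
Fix $\gamma\in(1-2\alpha,1/2)$ and $n\geq 1$. Let $\Omega_s\in\F_s$ be the event that $\int_0^s\one\{D(X_t)\le u^2\}dt\le nu$ for all $u>0$. Let $\Omega'$ be the part of $\Omega_1$ on which $X$ is $\gamma$-H\"older with constant $n$. Then $\PP(\Omega')\to1$ as $n\to\infty$.

On $\Omega'$, the inequality $D(X_t)\le u$ implies $\sqrt{D(X_s)}\le(n+1)u^\gamma$ for $s=(t-u)^+$. Conditioning on $\F_s$, we bound the expectation on $\Omega'$ of the integral in (\ref{eq:dyad}) by
\[
4Ku^{2\alpha}\Big(u+\E\int_0^1\one_{\Omega_s}\one\{\sqrt{D(X_s)}\le(n+1)u^\gamma\}\,ds\Big)\le C_nu^{2\alpha+\gamma}.
\]
Since $2\alpha+\gamma>1$, the series converges a.s.\ on $\Omega'$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:steer}}]
Constants depend only on $M$ and $x_0$, and we work on $[0,T]$.

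\paragraph{A change of variable that preserves the ticks.}
Choose $0<s_0\le1/(8M)$, with $2s_0<\dist(x_0,\Z)$ if $x_0\notin\Z$. Let $S$ be a smooth $1$-periodic function such that
\[
S(x)=x\ \text{ for }|x|\le s_0,\qquad S(x)=0\ \text{ for }2s_0\le|x|\le\tfrac12,\qquad 0\le S(x)/x\le1\ \text{ for }0<|x|\le\tfrac12 .
\]
Define
\[
m(t,x)=r_t^{[D(x)+\lambda_t]},\qquad \Psi(t,x)=x+(m(t,x)-1)S(x).
\]
Then $\Psi(0,x_0)=x_0$ and $M^{-1}\le m\le M$. For an integer $j$ and $0<|x-j|\le1/2$, the ratio $(\Psi-j)/(x-j)$ lies in $[M^{-1},M]$, and $|\Psi-j|\le1/2$. Therefore
\begin{equation}\label{eq:cell}
\lfloor\Psi(t,x)\rfloor=\lfloor x\rfloor,\qquad \dist(\Psi(t,x),\Z)\ge M^{-1}\sqrt{D(x)} .
\end{equation}

Write $\tau=D(x)+\lambda_t$ and $\omega=\omega_t^r(\tau)$. By (\ref{eq:moll}),
\[
|\partial_xm|\le C\omega/\sqrt\tau,\qquad |\partial_x^2m|+|\partial_tm|\le C\omega/\tau .
\]
Also $|S|+|S'-1|\le C\sqrt\tau$ and $|m-1|\le|r_t-1|+\omega$. Now
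\[
\partial_x\Psi-r_t=(m-r_t)+(m-1)(S'-1)+S\,\partial_xm .
\]
Let $g_t=\omega^r_t(\tau_t)+|r_t-1|\sqrt{\tau_t}+\varrho_t$, which is bounded by $C$. At $x=X_t$ we obtain
\[
|\partial_x\Psi-r_t|\le Cg_t,\qquad |\partial_x^2\Psi|+|\partial_t\Psi|\le Cg_t/\sqrt{\tau_t}.
\]
The field $\Psi$ is adapted, Lipschitz in $t$ and smooth in $x$, so It\^o's formula applies. It gives
\[
\Psi(t,X_t)=x_0+N_t-R_t+\int_0^t\beta_s\,ds ,
\]
where $R$ is a continuous local martingale with $R_0=0$ and $d\langle R\rangle\le Cg^2dt$, and $|\beta|\le C(g/\sqrt\tau+|b|)$.

\paragraph{Control of the remaining error.}
Let $V(z)=-\log(1-z^2)$ for $|z|<1$. Direct calculation shows that
\begin{equation}\label{eq:V}
|z|\le|V'|,\qquad z^2V''\le (V')^2,\qquad V''\le4+2(V')^2 .
\end{equation}
For a constant $K$ to be chosen, solve
\[
e_t=R_t+\int_0^tu_s\,ds,\qquad u=-\frac{K\,V'(z)}{2M\sqrt\tau},\qquad z=\frac{2Me}{\sqrt\tau}.
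\]
This is an ordinary differential equation for $e-R$ with locally Lipschitz coefficient. It has a unique adapted solution until $|z|$ reaches $1$.

The process $\tau^{-1/2}$ has drift $O(\tau^{-3/2}+|b|\tau^{-1})$ and quadratic variation $O(\tau^{-2})\,dt$. Hence $d\langle z\rangle\le C(g^2+z^2)\,dt/\tau$, and $z$ has drift
\[
\tau^{-1}\big[-KV'(z)+O(|z|+g+|b|\sqrt\tau)\big],
\]
with constants independent of $K$. By (\ref{eq:V}) and the boundedness of $g$, the drift of $V(z)$ is at most
\[
\tau^{-1}\big[-(K-C_0)V'(z)^2+C_0(g^2+b^2\tau)\big]
\]
for some $C_0$ independent of $K$. Take $K=C_0+1$, and let $T_\ell$ be the minimum of $T$ and the first time at which $V(z)=\ell$. Then
\[
\E\,V(z_{T_\ell})+\E\int_0^{T_\ell}\frac{V'(z)^2}{\tau}\,dt\le C\,\mathcal C .
\]
Letting $\ell\to\infty$, we see that $|z|<1$ on all of $[0,T]$ a.s., and that $\E\int_0^Tu^2dt\le C\,\mathcal C$.

Put $v=\beta+u$ on $[0,T]$. Then (ii) holds, and $\widetilde X_t=\Psi(t,X_t)+e_t$. Suppose that $\lfloor\widetilde X_t\rfloor\ne\lfloor X_t\rfloor$. By (\ref{eq:cell}), an integer lies between $\widetilde X_t$ and $\Psi(t,X_t)$, so
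\[
M^{-2}D(X_t)\le e_t^2\le\frac{D(X_t)+\lambda_t}{4M^2}.
\]
This gives $D(X_t)\le\lambda_t$, and then $D(\widetilde X_t)\le e_t^2\le\lambda_t$.
\end{proof}

For several assets we need the fact that a pair of prices does not hit a given point. For diffusions this goes back to Gilbarg and Serrin (1956).

\begin{lemma}\label{lem:polar}
Under the hypothesis of Theorem~\ref{thm:ac}, a.s.\ there is no time at which two coordinates of $X$ both belong to $\Z$.
\end{lemma}

\begin{proof}[{\bf Proof}]
Fix $i\ne j$ and a point of $\Z^2$. Let $Z$ be $(X^i,X^j)$ minus this point, so that $Z_0\ne0$. Let $T$ be the first zero of $Z$, $\bar c$ its spot covariance, and $\Gamma=\bar c^{-1}$. In this proof constants may depend on the path. Define
\[
\ell(t,x)=\log\big(x^\top\Gamma_t^{[|x|^2]}x\big),\qquad \ell_0(t,x)=\log\big(x^\top\Gamma_tx\big).
\]
In dimension two, $\operatorname{tr}(\bar c_t\nabla^2\ell_0)=0$. With $\omega=\omega^c_t(|x|^2)$, the bounds (\ref{eq:moll}) give
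\[
|\nabla(\ell-\ell_0)|\le C\omega/|x|,\qquad |\nabla^2(\ell-\ell_0)|+|\partial_t\ell|\le C\omega/|x|^2 .
\]
Moreover $\int_0^{T\wedge1}\omega_t^c(|Z_t|^2)^2|Z_t|^{-2}dt\le\mathcal R_1(c,X)<\infty$.

Put $\theta_t=\int_0^t|Z_s|^{-2}ds$. Before $T$, It\^o's formula writes $\ell(t,Z_t)-\ell(0,Z_0)$ as a local martingale $\mathsf M$ plus a process $\mathsf A$ of finite variation. By the Cauchy--Schwarz inequality, the variation of $\mathsf A$ on $[0,t]$ is at most $C\sqrt{\theta_t}$. Also $\theta_t/C-C\le\langle\mathsf M\rangle_t\le C\theta_t$.

On $\{T\le1\}$ we have $\ell(t,Z_t)\to-\infty$ as $t\uparrow T$. If $\theta_T<\infty$, both $\mathsf M$ and $\mathsf A$ converge, which is a contradiction. If $\theta_T=\infty$, the law of the iterated logarithm for the Brownian motion associated with $\mathsf M$ gives $\limsup_{t\uparrow T}\mathsf M_t/\sqrt{\theta_t}=+\infty$, which is again a contradiction. So $\PP(T\le1)=0$.
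\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:ac}}]
Let $r^i=(\Sigma^{ii}/c^{ii})^{1/2}$, and let $i^*(t)$ be the least index minimizing $D(X^i_t)$. Row $i^*$ of $\Sigma^{1/2}$ and $r^{i^*}$ times row $i^*$ of $\sigma_t$ have the same length. Let $O_t$ be the reflection that exchanges them, or the identity if they coincide. Then
\[
N=\Sigma^{1/2}\int O\,dW
\]
is a Brownian motion with covariance $\Sigma$, and
\[
d\Big\langle N^i-\int r^i\,dX^i\Big\rangle\le(\varrho^i)^2dt,\qquad \varrho^i=2\sqrt{\Sigma^{ii}}\,\one\{i\ne i^*\}.
\]

Fix $n\geq 1$. Let $T$ be the first time in $[0,1]$ at which one of the following occurs, with $T=\infty$ if none does:
\begin{itemize}
\item an eigenvalue of $c_t$ leaves $[1/n,n]$;
\item $\mathcal R_t(c,X)+\int_0^t|b|^2ds$ reaches $n$;
\item two of the numbers $D(X_t^i)$ are at most $1/n$.
\end{itemize}
By Lemma~\ref{lem:polar} and continuity, $\PP(T=\infty)\to1$ as $n\to\infty$.

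Apply Proposition~\ref{prop:steer} to each coordinate, with stopping time $T\wedge1$ and $\lambda\equiv\varepsilon$. Before $T$ we have $\omega^{r^i}\le C_n\omega^c$. We also have $D(X^i)>1/n$ whenever $\varrho^i\neq0$. Hence $\mathcal C\le C_n$, uniformly in $\varepsilon$. By (\ref{eq:follmer}), the law of the resulting vector $\widetilde X$ has entropy at most $C_n$ relative to the law of $x_0+N$.

Let $E$ be an event depending on the values of a path at $t_1,\dots,t_k\in(0,1]$. By Proposition~\ref{prop:steer}(i),
\[
\PP(Y\in E,\ T=\infty)\le\PP(\lfloor\widetilde X\rfloor\in E)+\PP\Big(\min_{i,l}D(\widetilde X^i_{t_l})\le\varepsilon\Big).
\]
By (\ref{eq:entropy}), the last term tends to zero with $\varepsilon$, and
\begin{equation}\label{eq:cyl}
\PP(Y\in E,\ T=\infty)\le\frac{C_n+\log2}{\log(1/Q_\Sigma(E))}.
\end{equation}
Since $Y_0$ is deterministic, any $Q_\Sigma$-null set can be approximated by such events in the sum of $Q_\Sigma$ and the law of $Y$. So (\ref{eq:cyl}) shows that $Y$ belongs to a $Q_\Sigma$-null set with probability at most $\PP(T<\infty)$. Let $n\to\infty$.
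\end{proof}

\section{Proofs for Section~\ref{sec:est}}

We write $\|\cdot\|_q$ for the norm of $L^q(\PP)$ and $|\cdot|_\infty$ for the supremum norm on $[0,1]$. By standard Gaussian estimates, $|\sigma|_\infty$ and
\[
\Upsilon=1+\bar\rho^{-1}|1/\sigma|_\infty
\]
have all moments bounded, locally uniformly in the parameters. Both are functions of $B$. Given $B$, the process $X$ is Gaussian with independent increments, and an increment over time $t$ has variance at least $t/\Upsilon^2$.

\begin{proof}[{\bf Proof of Proposition~\ref{prop:exp}}]
Put $y=\eta h^H$ and $\kappa(u)=u^{H-1/2}\one\{u>0\}$.

\paragraph{Step 1: the function $F$.}
Extend $B$ to negative times, and define
\[
G_s=\int_{-\infty}^s(\kappa(s-u)-\kappa(-u))\,dB_u,\qquad \mathcal E_s(y)=\exp\big(yG_s-\tfrac12y^2\E G_s^2\big).
\]
With $J_1=[0,1/2]$ and $J_2=[1/2,1]$, set
\[
F(y)=\E f\Big(\int_{J_1}\mathcal E_s(y)\,dW_s,\ \int_{J_2}\mathcal E_s(y)\,dW_s\Big).
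\]
Given $B$, the two integrals are independent Gaussian variables, with means $\rho\int_{J_i}\mathcal E\,dB$ and variances $\bar\rho^2\int_{J_i}\mathcal E^2ds$. The conditional expectation of $f$ is a smooth function of these four quantities. Its derivatives grow polynomially in them and in the inverse variances. The four quantities are smooth functions of $y$ with values in every $L^q$, and the inverse variances have all moments. So $F$ is smooth, with locally uniform bounds. Since $f$ is odd, $F(0)=0$.

Let $N_i$ be the increment of $W$ over $J_i$. The function $f$ is Lipschitz and a.e.\ differentiable, so
\[
F'(0)=\sum_{i=1}^2\E\Big[\partial_if(N_1,N_2)\int_{J_i}G_s\,dW_s\Big].
\]
We have $G_s=\rho\int_0^s\kappa(s-u)\,dW_u$ plus a centered process independent of $(W_s)_{s\in[0,1]}$. The latter contributes nothing. Put
\[
k_0=\iint_{0<u<s<1/2}\kappa(s-u)\,du\,ds,\qquad k_1=\int_{J_2}\int_{J_1}\kappa(s-u)\,du\,ds .
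\]
Given $(N_1,N_2)$, the two stochastic integrals have conditional means
\[
4\rho k_0(N_1^2-\tfrac12)\qquad\text{and}\qquad4\rho k_0(N_2^2-\tfrac12)+4\rho k_1N_1N_2 .
\]
The terms in $k_0$ cancel because $f(b,a)=-f(a,b)$. Finally $\partial_2f(a,b)=-\one\{ab<0,\ |b|<|a|\}$, so
\[
\E[\partial_2f(N_1,N_2)N_1N_2]=\tfrac14\E|N_1N_2|=\frac1{4\pi}.
\]
Thus $F'(0)=\rho k_1/\pi$, which is the stated value.

\paragraph{Step 2: the contribution of one level.}
Fix $x\in\Z$. Put $U_k=(X_{kh}-x)/\sqrt h$ and $\G_k=\F_{kh}$. Let $\Delta_1,\Delta_2$ be the increments of $X/\sqrt h$ over the two halves of the block $[kh,(k+1)h]$. For real $u$ define
\begin{align*}
\chi_k(u)&=\one\{u<0\le u+\Delta_1,\ u+\Delta_1+\Delta_2<0\}-\one\{u+\Delta_1<0\le u,\ u+\Delta_1+\Delta_2\ge0\},\\
\ell_k(u)&=h^{-1/2}\int_{kh}^{(k+1)h}\sigma_t^{-1}\,dL_t^{X_{kh}-u\sqrt h}.
\end{align*}
Then $T_h$ is the sum over $x$ of $\sqrt h\sum_k\chi_k(U_k)$, and $\Lambda$ is the sum over $x$ of $\sqrt h\sum_k\ell_k(U_k)$. Direct integration and the occupation formula give
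\[
\int\chi_k\,du=f(\Delta_1,\Delta_2),\qquad \int\ell_k\,du=\int_0^1\sigma_{(k+s)h}\,ds .
\]
Also $\int u\chi_k\,du=f_1(\Delta_1,\Delta_2)$, where $f_1$ is locally Lipschitz and homogeneous of degree two. Let $a_0=2\E f_1(N_1,N_2)$, and put
\[
\Xi_k(u)=\chi_k(u)+a_0\big(\one\{u+\Delta_1+\Delta_2\ge0\}-\one\{u\ge0\}\big)-F(y)\ell_k(u),\qquad \xi_k=\Xi_k(U_k).
\]
The middle term telescopes when summed over $k$. So (\ref{eq:exp}) holds with
\[
R_h^x=h^{1/4}\Big(\sum_k\xi_k-a_0\big(\one\{X_1\ge x\}-\one\{X_0\ge x\}\big)\Big),
\]
and $R_h^x=0$ if $x$ is not visited. It remains to study $h^{1/4}\sum_k\xi_k$.

Barlow and Yor (1982) proved that the supremum over all levels of the local time of a continuous local martingale $\mathsf M$ has $L^q$ norm at most $C_q\|\langle\mathsf M\rangle^{1/2}\|_q$. Together with the Burkholder--Davis--Gundy inequality, this yields
\[
|\Xi_k(u)|\le\Upsilon_k\one\{|u|\le\Upsilon_k\},\qquad \|\Upsilon_k\|_q\le C_q\ \text{ for all }q .
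\]
Here $\Upsilon_k\ge1$ is a function of $B$ and of the increments of $W'$ over the block. Given $B$, it is independent of $U_k$, whose density is at most $\Upsilon k^{-1/2}$ for $k\ge1$. Hence, for every $q\ge1$ and $k\geq 0$,
\begin{equation}\label{eq:size}
\big\|\E[\,|\xi_k|^q\mid B]\big\|_2\le C_q(k+1)^{-1/2}.
\end{equation}

Let $g_k(u)=\E[\Xi_k(u)|\G_k]$. This is a function of $u$ and of $B$ up to time $kh$, and $\E[\xi_k|\G_k]=g_k(U_k)$. Clearly $\|\int u^2|g_k|\,du\|_q\le C_q$.

The middle term of $\Xi_k$ has first moment $-a_0(\Delta_1+\Delta_2)^2/2$. Replacing the volatility on the block by $\sigma_{kh}$ changes $\Delta_1,\Delta_2$ by $O(y)$ in every $L^q$. After this replacement, the first two terms of $\Xi_k$ contribute $\sigma_{kh}^2(\E f_1(N_1,N_2)-a_0/2)=0$ to $\int ug_k\,du$. Since $F(y)=O(y)$, we get
\begin{equation}\label{eq:first}
\Big\|\int ug_k(u)\,du\Big\|_q\le C_q\,y .
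\end{equation}

\paragraph{Step 3: the mass of $g_l$.}
Let $I_l=\int g_l\,du$. We claim the following mixingale bound, in the sense of McLeish (1975):
\begin{equation}\label{eq:mix}
\big\|\E[I_l|\G_{l-m}]\big\|_q\le C_q\,y\,(1+m)^{2H-1},\qquad0\le m\le l .
\end{equation}
Let $\check B_u=h^{-1/2}(B_{lh}-B_{(l-u)h})$ for $u\ge0$. With $\kappa_s(u)=\kappa(s+u)-\kappa(u)$, put
\[
\gamma_s^{a,b}=\int_a^b\kappa_s\,d\check B,\qquad \mu_s^m=\int_0^m\kappa_s\kappa\,du,\qquad s\in[0,1].
\]
For $u\ge1$ we have $|\partial_s\kappa_s(u)|\le Cu^{H-3/2}$. Therefore
\begin{equation}\label{eq:tails}
\big\||\gamma^{m,b}|_\infty\big\|_q\le C_q(1+m)^{H-1},\qquad|\mu^\infty-\mu^m|_\infty\le C(1+m)^{2H-1}.
\end{equation}
All exponential moments of $|\gamma^{a,b}|_\infty$ are bounded.

For a deterministic $\phi\in C[0,1]$, let $e_s=\exp(\phi_s+y\int_0^s\kappa(s-u)\,dB_u)$ and
\[
\Phi(\phi)=\E f\Big(\int_{J_1}e_s\,dW_s,\int_{J_2}e_s\,dW_s\Big)-F(y)\,\E\int_0^1e_s\,ds .
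\]
It\^o's isometry gives $|\Phi(\phi)-\Phi(\phi')|\le Ce^{|\phi|_\infty+|\phi'|_\infty}|\phi-\phi'|_\infty$. The middle term of $\Xi_l$ has integral $a_0(\Delta_1+\Delta_2)$, which is conditionally centered. By scaling and the homogeneity of $f$,
\[
I_l=\sigma_{lh}\,\Phi(y\gamma^{0,l}),\qquad \sigma_{lh}=\sigma_0\exp\Big(y\int_0^l\kappa\,d\check B\Big).
\]
Since $\int_0^\infty(\kappa(s+u)^2-\kappa(u)^2)\,du=-\int_0^s\kappa^2du$, we have $\mu_s^\infty=-\frac12\E G_s^2$. The definition of $F$ and the identity $\E\mathcal E_s(y)=1$ thus give
\begin{equation}\label{eq:center}
\E\,\Phi(y\gamma^{0,\infty}+y^2\mu^\infty)=0 .
\end{equation}
By the Cameron--Martin formula for $\check B$ on $[0,m]$,
\[
\E[I_l|\G_{l-m}]=\E[\sigma_{lh}|\G_{l-m}]\cdot\E\,\Phi(y\gamma^{0,m}+y^2\mu^m+y\phi)\Big|_{\phi=\gamma^{m,l}} .
\]
Subtract (\ref{eq:center}) from the second factor. The Lipschitz bound on $\Phi$, (\ref{eq:tails}) and H\"older's inequality then give (\ref{eq:mix}).

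\paragraph{Step 4: a decorrelation estimate.}
Let $w(m)=m^{-3/2}+y\,m^{-1}\log(2m)$. We claim that, for $0\le j<l$ and $\zeta\in L^2(\G_j)$,
\begin{equation}\label{eq:decor}
|\E[\zeta\xi_l]|\le C\,w(l-j)\,\big\|\E[\,|\zeta|\mid B]\big\|_2 .
\end{equation}
Let $m=l-j$, and let $p(a,\cdot)$ be the centered Gaussian density with variance $a$. For $j<i\le l$ put
\[
Z_i=\frac{\rho}{\sqrt h}\int_{jh}^{ih}\sigma\,dB,\qquad a_i=\frac{\bar\rho^2}{h}\int_{jh}^{ih}\sigma^2dt,\qquad p_i=p(a_i,U_j+Z_i).
\]
Then $p_i$ is $\G_i$-measurable and $a_i\ge(i-j)/\Upsilon^2$. Given $\G_j$ and $B$, the variable $U_l$ is Gaussian with mean $U_j+Z_l$ and variance $a_l$. We use the bounds
\[
|\partial_xp|\le Ca^{-1},\qquad|\partial_x^2p|+|\partial_ap|\le Ca^{-3/2}.
\]
Taylor's formula at $u=0$ gives
\[
\big|\E[g_l(U_l)\mid\G_j,B]-I_lp_l\big|\le\frac{C\Upsilon^2}{m}\Big|\int ug_l\,du\Big|+\frac{C\Upsilon^3}{m^{3/2}}\int u^2|g_l|\,du .
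\]
The right side is a function of $B$. By (\ref{eq:first}), its $L^2$ norm is at most $Cw(m)$. It therefore remains to bound $\E[\zeta I_lp_l]$. For $m=1$ it is enough to note that $p_l\le\Upsilon$.

For $m\ge2$, choose $i_0$ with $m/4<2^{i_0}\le m/2$. Put $I^{(-1)}=I_l$ and $I^{(i)}=\E[I_l|\G_{l-2^i}]$ for $0\le i\le i_0$. All of these are functions of $B$. Since $\zeta p_{l-2^i}$ is $\G_{l-2^i}$-measurable,
\[
\E[\zeta I_lp_l]=\E[\zeta I^{(i_0)}p_l]+\sum_{i=0}^{i_0}\E\big[\zeta\,(I^{(i-1)}-I^{(i)})(p_l-p_{l-2^i})\big].
\]
We have $p_l\le\Upsilon m^{-1/2}$ and
\[
|p_l-p_{l-2^i}|\le C\Upsilon^2m^{-1}|Z_l-Z_{l-2^i}|+C\Upsilon^3m^{-3/2}(a_l-a_{l-2^i}).
\]
The last bound is a function of $B$ with $L^4$ norm at most $C2^{i/2}/m$. By (\ref{eq:mix}),
\[
|\E[\zeta I_lp_l]|\le Cy\Big(m^{2H-3/2}+\frac1m\sum_{i=0}^{i_0}2^{i(2H-1/2)}\Big)\big\|\E[\,|\zeta|\mid B]\big\|_2 .
\]
Since $H\le1/4$, this proves (\ref{eq:decor}).

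\paragraph{Step 5: conclusion.}
Note that $\sum_{m\le1/h}w(m)\le C$, because $y=\eta h^H$. Use (\ref{eq:decor}) with $\zeta=\xi_k$ and $j=k+1$ when $l\ge k+2$, and the Cauchy--Schwarz inequality when $l\in\{k,k+1\}$. With (\ref{eq:size}), we obtain
\[
\E\Big(\sum_k\xi_k\Big)^2\le C\sum_{k<1/h}(k+1)^{-1/2}\le Ch^{-1/2}.
\]
This is the $L^2$ bound on $R^x_h$.

Now assume $H=1/4$ or $\eta=0$, so that $y\le Ch^{1/4}$. Consider variables $\zeta$ of the form constant plus a stochastic integral of a bounded integrand against $(B,W')$. They are dense in $L^2(\F_1)$, so it suffices to prove $\sum_k\E[\zeta\xi_k]=o(h^{-1/4})$.

Put $\zeta_j=\E[\zeta|\G_{j\vee0}]$, so that $\|\zeta_j-\zeta_{j'}\|_q\le C_q(|j-j'|h)^{1/2}$. With $m=\lceil h^{-1/3}\rceil$,
\[
\E[\zeta\xi_k]=\E[(\zeta_{k+1}-\zeta_{k-m})\xi_k]+\sum_{i\ge0}\E[(\zeta_{k-2^im}-\zeta_{k-2^{i+1}m})\xi_k]+\zeta_0\,\E\xi_k .
\]
The terms with $2^im\ge k$ vanish. We sum each of the three parts over $k$.

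By H\"older's inequality and (\ref{eq:size}) with $q=9/8$, the first part gives at most
\[
Ch^{1/3}\sum_k(k+1)^{-4/9}\le Ch^{-2/9}.
\]
By (\ref{eq:decor}), the second part gives at most
\[
Ch^{-1}\sum_{i:\,2^im\le 1/h}w(2^im)(2^imh)^{1/2}\le C\big(h^{-1/6}+h^{-1/12}\log(1/h)\big).
\]
By (\ref{eq:decor}) with $j=0$, the third part gives $O(1)$. All three are $o(h^{-1/4})$.
\end{proof}

In the next two proofs we use (\ref{eq:follmer}) in the following form. Let $X$ follow a fractional model, and let $v$ vanish after a stopping time before which $\sigma\ge1/K$. Put $\widetilde W'=W'+\int v/(\bar\rho\sigma)\,dt$. Since $\sigma$ depends only on $B$, the process $X+\int v\,dt$ is obtained from $(B,\widetilde W')$ in the same way as $X$ is obtained from $(B,W')$. Therefore
\begin{equation}\label{eq:shift}
\Ent\Big(\text{law of }X+\int v\,dt\ \Big|\ \text{law of }X\Big)\le\frac{K^2}{2\bar\rho^2}\,\E\int_0^1v_t^2dt .
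\end{equation}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:dich}}]
(i) The volatility is H\"older continuous of some order larger than $1/4$. So the law of $Y$ is absolutely continuous with respect to $Q$, by Theorem~\ref{thm:ac} and Proposition~\ref{prop:suff}.

For the converse, apply Proposition~\ref{prop:steer} with $W$ in the role of $X$, and with $N=\int\sigma\,dW$, $r=\sigma$, $\varrho=0$ and $\lambda\equiv\varepsilon$. Stop when $\sigma$ leaves $[1/n,n]$ or $\mathcal R_t(\sigma,W)$ reaches $n$. By Proposition~\ref{prop:suff}, the probability of stopping in $[0,1]$ tends to zero as $n\to\infty$. Also $\mathcal C\le C_n$, uniformly in $\varepsilon$. By (\ref{eq:shift}), the steered process has bounded entropy relative to the fractional model. The argument leading to (\ref{eq:cyl}) now applies with the two laws exchanged. Thus $Q$ is absolutely continuous with respect to the law of $Y$.

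(ii) Let $H<1/4$. By Proposition~\ref{prop:exp}, $h^{-H}T_h$ converges in probability to $\eta F'(0)\Lambda\ne0$. The same statistic tends to zero under $Q$, which corresponds to $\eta=0$ and $\sigma_0=1$. It also tends to zero in every model with Hurst exponent in $(H,1/4]$. Passing to an almost surely convergent subsequence proves singularity in these cases.

Let $H=1/4$, and put $S_j=h^{-1/4}T_h$ with $h=2^{-j}$. The remainders $R_h^x$ tend weakly to zero both in the given model and under $Q$. Apply Mazur's lemma to the vector formed by the remainders with $|x|\le i$ in the two models. It provides a convex combination $\bar S_i$ of the $S_j$, $j\ge i$, for which each of these combined remainders has $L^2$ norm at most $i^{-2}$. On $\{|X|_\infty\le i\}$ the other remainders vanish. Hence $\bar S_i\to\eta F'(0)\Lambda\ne0$ in probability in the given model, while $\bar S_i\to0$ under $Q$. So the two laws are singular.

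The remaining pairs of models have one exponent above $1/4$, and they are covered by (i) and singularity to $Q$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rate}}]
(i) All orders in probability below are uniform over $\Theta$. The variables $|X|_\infty$ and $\Lambda$ are $O_P(1)$. So is $1/\Lambda$, because $\Lambda\ge L^0_1/|\sigma|_\infty$ and $L_1^0$ is a Brownian local time at zero evaluated at $\langle X\rangle_1\ge\Upsilon^{-2}$.

Put $y=\eta h^H$, $z_*=2^H$ and $F_j=F^{(j)}(0)/j!$. The coefficient $F_1$ is bounded away from zero, and $y^{J+1}=O(h^{1/4})$. Proposition~\ref{prop:exp} gives
\[
T_{2^ih}=\Lambda\sum_{j=1}^JF_jy^jz_*^{ij}+O_P(h^{1/4}),\qquad0\le i\le J .
\]
In particular $z_0-z_*=O_P(y+h^{1/4}/y)=o_P(1)$. Uniformly in $z\in[1,2]$,
\begin{align*}
A_0(z)&=\Lambda F_1y\,\Pi_z(z_*)+O_P(y^2+h^{1/4}),\\
A_1(z)-z_*A_0(z)&=\Lambda\sum_{j=2}^JF_jy^j(z_*^j-z_*)\,\Pi_z(z_*^j)+O_P(h^{1/4}).
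\end{align*}
For $2\le j\le J$ we have $|\Pi_z(z_*^j)|\le C|z-z_*|$. Also $\Pi_z(z_*)$ is bounded away from zero when $z$ is near $z_*$. By induction on $k$, each $z_k$ is consistent and
\[
z_{k+1}-z_*=O_P\big(y\,|z_k-z_*|+h^{1/4}/y\big).
\]
Hence $z_J-z_*=O_P(y^{J+1}+h^{1/4}/y)=O_P(n^{H-1/4})$.

(ii) Fix an interior point $(H_0,\eta_0,\rho,\sigma_0)$ of $\Theta$. For a small constant $a_1>0$, put
\[
\epsilon_n=a_1n^{H_0-1/4},\qquad H_1=H_0+\epsilon_n,\qquad\eta_1=\eta_0n^{\epsilon_n}.
\]
Since $n^{\epsilon_n}\to1$, the point $(H_1,\eta_1,\rho,\sigma_0)$ lies in $\Theta$ for large $n$. Build the two models $(X^0,\sigma^{(0)})$ and $(X^1,\sigma^{(1)})$ from the same $(B,W')$. Then
\[
\phi_t:=\log\frac{\sigma^{(1)}_t}{\sigma^{(0)}_t}=\eta_0\int_{H_0}^{H_1}n^{H-H_0}\int_0^t(t-s)^{H-1/2}\log(n(t-s))\,dB_s\,dH .
\]
Rescaling the inner integral gives, for $u=|t-t'|$,
\[
\|\phi_t-\phi_{t'}\|_2\le C\epsilon_nu^{H_0}(1+|\log nu|).
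\]
For $u'\le u$ we have $1+|\log nu'|\le(1+|\log nu|)(1+\log(u/u'))$. Dudley's inequality and Gaussian concentration therefore yield, for $0<u\le4$,
\begin{equation}\label{eq:osc}
\|\omega_t^\phi(u)\|_4\le C\epsilon_nu^{H_0}(1+|\log nu|),\qquad\|\phi_t\|_2\le C\epsilon_n\log n .
\end{equation}

Choose $K$ such that, for all large $n$, both volatilities stay in $[1/K,K]$ with probability at least $7/8$. Let $T$ be the first exit time, capped at $1$. Apply Proposition~\ref{prop:steer} with
\[
X=X^1,\qquad N=X^0,\qquad r=e^{-\phi},\qquad\varrho=0,\qquad\lambda_t=\varepsilon+\dist\big(t,\{1/n,\dots,1\}\big).
\]
Before $T$ we have $\omega^r\le C\omega^\phi$ and $|r-1|\le C|\phi|$. Splitting according to the dyadic size of $\tau_t$, we get
\[
\mathcal C\le C\epsilon_n^2\log^2n+C\sum_{u=2^{-j}\le4}u^{-1}\int_0^1\one\{\lambda_t\le u\}\,\E\big[\omega^\phi_t(u)^2\,\one\{D(X^1_t)\le u\}\big]\,dt .
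\]
The conditional Gaussian density of $X^1_t$ gives
\[
\PP(D(X^1_t)\le u\mid B)\le C\Upsilon\sqrt{u/t},
\]
and the definition of $\lambda$ gives
\[
\int_0^1\one\{\lambda_t\le u\}\,t^{-1/2}dt\le C\min(1,nu).
\]
Combining these bounds with (\ref{eq:osc}),
\[
\mathcal C\le C\epsilon_n^2\Big(\log^2n+\sum_{u=2^{-j}\le4}u^{2H_0-1/2}(1+|\log nu|)^2\min(1,nu)\Big).
\]
Since $0<H_0<1/4$, the sum is dominated by the terms with $u$ of order $1/n$. Therefore
\[
\mathcal C\le C\epsilon_n^2n^{1/2-2H_0}=Ca_1^2 ,
\]
where, for large $n$, the constant does not depend on $\varepsilon$ or on $a_1\le1$.

By (\ref{eq:shift}) and Pinsker's inequality, we can choose $a_1$ so that the laws of $\widetilde X$ and $X^0$ are within $1/8$ in total variation. By Proposition~\ref{prop:steer}(i), the rounded samples of $\widetilde X$ and $X^1$ agree outside an event of probability at most
\[
\frac18+\PP\Big(\min_{1\le k\le n}D(X^1_{k/n})\le\varepsilon\Big).
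\]
Let $\varepsilon\to0$ with $n$ fixed. The laws of the observations in the two models are then within $1/4$ in total variation. Consequently, every estimator errs by at least $\epsilon_n/2$ with probability at least $3/8$ in one of the two models. Since $n^{1/4-H_i}\epsilon_n\to a_1$ for $i=0,1$, the claim holds with $a=a_1/3$.
\end{proof}

\end{document}
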